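\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\dist}{\operatorname{dist}}
\newenvironment{proof}{\paragraph{Proof.}}{\hfill$\blacksquare$\medskip}

\title{Asymptotic law of the likelihood ratio for arbitrarily wide tanh perceptrons with weight decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression by a multilayer perceptron (MLP) with $L$ hidden layers of tanh units, Gaussian noise, and full-dimensional inputs having moments of all orders. The true function is a fixed MLP of the same depth. The fitted MLP may be arbitrarily wide, and it maximizes the likelihood penalized by weight decay. For $L=1$ its parameters are unconstrained. For $L\geq2$ the sum of the norms of its weight vectors is bounded by a large constant. If the decay coefficient $\lambda_n$ lies between a positive power of the sample size $n$ and $\sqrt n$, we show that the likelihood ratio (LR) is tight, that the squared error is $O_P(1/n)$, and that a single fit identifies the true architecture. If $n^{1/3}\ll\lambda_n\ll n^{1/2}$, the LR has an explicit limit law, which is the same for all sufficiently large widths. When duplicating true units always increases the penalty, this law is $\chi^2$. Its degrees of freedom count the parameters of the true network together with all the connections that would skip one layer. Under the same condition, or for $L=1$, we obtain the law in every range $n^{1/(q+1)}\ll\lambda_n\ll n^{1/q}$, $q\geq2$.
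\end{abstract}

\section{Introduction}

An MLP with more hidden units than it needs is not identifiable, and Wilks' theorem does not apply to it. Fukumizu \cite{F03} showed that, with unbounded weights and two redundant units, the LR grows at least like $\log n$. Building on Dacunha-Castelle and Gassiat \cite{DG} and Liu and Shao \cite{LS}, Rynkiewicz \cite{R10} derived a limit law for one hidden layer, a fixed number of units, and a compact parameter set in which the weights stay away from zero. He observed that removing the lower bounds would call for a new parameterization and an expansion of higher order. His later paper \cite{R13} lets nonnegative output weights vanish, and Tuvaandorj \cite{T} justifies the bootstrap for testing one additional unit. Watanabe \cite{W} describes the limit for analytic models with a compact parameter set through a resolution of singularities. In all these works the fitted architecture is fixed, and the answer depends on it.

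The networks used in practice are deep, much wider than necessary, and fitted with weight decay. Norm constraints give them risk bounds of order $n^{-1/2}$ that do not depend on the width (Bartlett \cite{B}, Golowich, Rakhlin and Shamir \cite{GRS}). There are recovery results for group penalties with a fixed architecture (Dinh and Ho \cite{DH}) and for penalized ReLU networks with one hidden layer (Akiyama and Suzuki \cite{AS}). We know of no limit law for the weight decay estimator that holds uniformly in the width.

This paper gives such a law for tanh networks of any depth. We assume that the true function is a network of the same depth, that the noise is Gaussian, and that the inputs have all moments. With two or more hidden layers, we bound the sum of the norms of the weight vectors by a large constant. The true network need not be generic, and there is no lower bound on the weights and no upper bound on the widths. The results concern the global maximizer of the penalized likelihood. It behaves as follows.
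\begin{itemize}
\item For $n^\alpha\leq\lambda_n=O(\sqrt n)$, $\alpha>0$, it converges at the parametric rate, with no logarithmic factor, and its LR is tight. Each true unit is copied a number of times given by an explicit integer program. The weights of all other units tend to zero.
\item For $n^{1/3}\ll\lambda_n\ll n^{1/2}$, the LR has an explicit limit that does not depend on the widths, once they exceed a constant. If no unit is duplicated, the limit is $\chi^2$ and the predictions are asymptotically normal.
\item The vanishing units still contribute to the limit. They act as polynomial connections that skip layers. If no unit is duplicated, or if there is one hidden layer, we determine these connections in each range $n^{1/(q+1)}\ll\lambda_n\ll n^{1/q}$.
\end{itemize}

Several ideas come from earlier work. Chen, Chen and Kalbfleisch \cite{CCK} used a penalty to simplify the LR of a mixture. Knight and Fu \cite{KF} showed that the critical size of a bridge penalty depends on its exponent. Producing polynomials from small weights is classical (see Pinkus \cite{P}). The use of complex poles for identifiability is due to Fefferman \cite{Fe}, and it appears in \cite{F96,R10}. For finite deep tanh networks, Vla\v{c}i\'c and B\"olcskei \cite{VB} settled identifiability, and Grohs and Tr\"odler \cite{GT} proved that the differential has full rank at regular parameters. Our main tool is a quadratic growth inequality for the penalty whose constants do not depend on the widths (Lemma~\ref{growth}).

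Section 2 describes the model and Section 3 states the main theorems. Section 4 applies them to the choice of the architecture. Section 5 establishes the properties of the transfer function on which the proofs rest. The main theorems are proved in the appendix.

\section{The model}

We observe
\[
Y_t=F^0(X_t)+\varepsilon_t,\qquad t=1,\dots,n.
\]
The $X_t\in\R^d$ are i.i.d.\ with law $P$. The $\varepsilon_t$ are i.i.d., centered, Gaussian and independent of the inputs. Their variance is known, and we choose the unit of $Y$ so that it equals $1$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(P)$.

\subsection{The regression function}

Let $\phi=\tanh$ and $L\geq1$. The units of a network lie in layers $0,\dots,L+1$, and $\ell(j)$ is the layer of unit $j$. Layer $0$ consists of the inputs $h_i(x)=x_i$, and layer $L+1$ has a single unit $o$. For a function $g$ put $\bar g=g-g(0)$. The network computes
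\[
z_j=b_j+\sum_{\ell(i)=\ell(j)-1}w_{ji}\bar h_i,\qquad h_j=\phi(z_j),\qquad F_\theta=z_o .
\]
Its parameter is $\theta=(b_j,w_j)_j$, where $w_j=(w_{ji})_i$. The centering is only a change of the bias parameters, chosen so that $b_j=z_j(0)$. Logistic networks reduce to this form after a rescaling of the weights in each layer.

We assume that $F^0=F_{\theta^0}$ for a finite network $\theta^0$ with $L$ hidden layers. After deleting and merging units, we may take $\theta^0$ to be \emph{reduced}. This means that each hidden unit has a nonzero incoming weight and a nonzero outgoing weight, and that no two units of a layer have vectors $(b^0_u,w^0_u)$ equal up to sign. Let $U_\ell$ be the set of its units in layer $\ell$, let $k^0_\ell=|U_\ell|$, and let $z^0_u,h^0_u$ be the functions it computes. If $F^0$ is constant, its hidden layers are empty. The letters $u,v$ always denote true units.

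\subsection{Parameterization of the model}

Let $l_n$ be the log-likelihood. The LR statistic at $\theta$ is
\[
\Lambda_n(\theta)=2\bigl(l_n(\theta)-l_n(\theta^0)\bigr)=\sum_t\varepsilon_t^2-\sum_t\bigl(Y_t-F_\theta(X_t)\bigr)^2 .
\]
Fix positive numbers $\kappa_1,\dots,\kappa_{L+1}$, for instance all equal to $1$. The weight decay penalty is
\[
R(\theta)=\sum_j\kappa_{\ell(j)}\|w_j\|^2 .
\]
The biases are not penalized. The estimator $\hat\theta_n$ is any measurable element of $\Theta_n$ that maximizes
\[
\Lambda_n(\theta)-\lambda_nR(\theta)
\]
over $\Theta_n$ up to an error $o_P(1)$.

\paragraph{Constraints on the parameter set.}
The set $\Theta_n$ consists of the finite networks that have at most $k_{n,\ell}\in\mathbb N\cup\{\infty\}$ units in hidden layer $\ell$ and satisfy $\sum_j\|w_j\|\leq M$. The bounds $k_{n,\ell}$ may be constant, may grow at any speed, or may be infinite. When $L=1$ we allow $M=\infty$, so that $\Theta_n$ can be the set of all networks with one hidden layer.

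\paragraph{The cheapest representations.}
Give each true unit a multiplicity $m_u\in\{1,2,\dots\}$, with $m_u=1$ for the inputs and the output. Replace $u$ by $m_u$ \emph{copies} with bias $b^0_u$, and join each copy of $u$ to each copy of $v$ with the weight $w^0_{vu}/m_u$. This network computes $F^0$, and its penalty is
\[
R[m]=\sum_{v,u}\kappa_{\ell(v)}\frac{m_v}{m_u}(w^0_{vu})^2 .
\]
Let $R^*=\min_mR[m]$ and let $\mathcal M$ be the set of minimizers. It is finite and nonempty, since a bound on $R[m]$ bounds the multiplicities layer by layer.

Let $\Theta^*$ be the set of these networks for $m\in\mathcal M$, completed by any number of \emph{spare} units with zero incoming and outgoing weights and arbitrary biases. We include their images under permutations and sign changes of hidden units. Let $\rho(\theta)$ be the Euclidean distance from $\theta$ to the elements of $\Theta^*$ having the same widths.

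We write $\mathcal M=\{\mathbf 1\}$ when the only minimizer has all its multiplicities equal to $1$. A sufficient condition is that
\begin{equation}\label{balance}
\kappa_{\ell(u)+1}\sum_v(w^0_{vu})^2\leq\kappa_{\ell(u)}\|w^0_u\|^2\quad\text{for every hidden }u .
\end{equation}
Indeed $m_v/m_u\geq1+\log m_v-\log m_u$, with strict inequality unless $m_v=m_u$. Any given true network satisfies \eqref{balance} if the ratios $\kappa_{\ell+1}/\kappa_\ell$ are small enough.

\section{Asymptotic distribution of the LR statistic}

We use the following assumptions.
\begin{description}
\item[H-1:] The law $P$ has moments of all orders, and its support has nonempty interior.
\item[H-2:] $M>\max_{\theta\in\Theta^*}\sum_j\|w_j\|$, and $M<\infty$ if $L\geq2$.
\item[H-3:] $n^\alpha\leq\lambda_n\leq A\sqrt n$ for some constants $\alpha,A>0$ and all large $n$.
\end{description}

\begin{theorem}\label{tight}
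Assume H-1, H-2 and H-3, and suppose that $\Theta_n$ contains an element of $\Theta^*$. Then
\[
\Lambda_n(\hat\theta_n)=O_P(1),\qquad \|F_{\hat\theta_n}-F^0\|_2^2=O_P(1/n),\qquad \rho(\hat\theta_n)^2=O_P(1/\lambda_n).
\]
\end{theorem}

To describe the limit, let $\mathcal L_\ell$ be the span of $1$ and of the $h^0_u$, $u\in U_\ell$. For $1\leq\ell\leq L+1$ and $q\geq1$, let $\mathcal A_{\ell,q}$ be the span of $\mathcal L_{\ell-1}$ and of the products
\begin{equation}\label{monomials}
h^0_{u_1}\cdots h^0_{u_r},\qquad r\geq1,\quad \max_s\ell(u_s)\leq\ell-2,\quad r+\ell-1-\min_s\ell(u_s)\leq q .
\end{equation}
Factors may be repeated. The last condition says that the degree, plus the number of layers skipped, is at most $q$.

The sensitivities of the output to the true units are
\[
G_o=1,\qquad G_u=\phi'(z^0_u)\sum_vw^0_{vu}G_v .
\]
Let $\mathcal C_q$ be the closure in $L^2(P)$ of the set of functions $\sum_{\ell(v)\geq1}G_vg_v$ with
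\begin{equation}\label{cone}
g_v=A_v+\sum_{u\in U_{\ell(v)-1}}\ \sum_{s=1}^{m_u-1}\Bigl(\gamma_{vus}\,\nu_{us}\,\phi'(z^0_u)+w^0_{vu}\,\nu_{us}^2\,\phi''(z^0_u)\Bigr),
\end{equation}
where $m\in\mathcal M$, $A_v\in\mathcal A_{\ell(v),q}$, $\nu_{us}\in\mathcal L_{\ell(u)-1}$ and $\gamma_{vus}\in\R$. This is a cone in a space of finite dimension. It contains the linear space $V_q=\sum_vG_v\mathcal A_{\ell(v),q}$, and it equals $V_q$ if $\mathcal M=\{\mathbf 1\}$. Put $\mathbb F_q=\{S\in\mathcal C_q:\|S\|_2=1\}$.

\begin{theorem}\label{law}
Assume H-1 and H-2. Let $q\geq2$ be an integer such that
\[
\lambda_n/n^{1/(q+1)}\to\infty,\qquad \lambda_n/n^{1/q}\to0,
\]
and assume one of the following:
\[
\text{\rm(a) } q=2;\qquad \text{\rm(b) } L=1;\qquad \text{\rm(c) } \mathcal M=\{\mathbf 1\}.
\]
There is a constant $K$, depending only on $\theta^0$, $(\kappa_\ell)$ and $q$, such that if all $k_{n,\ell}\geq K$, then
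\[
\Lambda_n(\hat\theta_n)\ \xrightarrow{\ d\ }\ \sup_{S\in\mathbb F_q}\bigl(\max(W_S,0)\bigr)^2,
\qquad n\|F_{\hat\theta_n}-F^0\|_2^2=\Lambda_n(\hat\theta_n)+o_P(1).
\]
Here $W$ is the continuous centered Gaussian process with covariance $\int S_1S_2\,dP$.

In case {\rm(c)} the limit is the $\chi^2$ law with
\[
D_q=\dim V_q=\sum_{\ell=1}^{L+1}k^0_\ell\dim\mathcal A_{\ell,q}
\]
degrees of freedom. In that case, for every $x$, $\sqrt n\,(F_{\hat\theta_n}(x)-F^0(x))$ converges in law to $\mathcal N(0,\sum_aS_a(x)^2)$, where $(S_a)$ is an orthonormal basis of $V_q$.
\end{theorem}

The number $D_1$ is the number of parameters of the true network. With $k^0_{-1}=0$ we have
\[
D_2=\sum_{\ell=1}^{L+1}k^0_\ell\,(1+k^0_{\ell-1}+k^0_{\ell-2}),
\]
and for one hidden layer
\[
D_q=k^0_1(d+2)+\binom{d+q-1}{d}.
\]
For $L=1$ the set $\mathbb F_q$ has the form found in \cite{R10}, with two changes. The constant term becomes a polynomial of degree at most $q-1$, and the number of copies of each unit is chosen by the penalty.

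The exponents have a simple meaning. A term that involves $p$ weights of size $\tau$ has size $\tau^p$ and costs about $\lambda_n\tau^2$. At the noise level $\tau^p=n^{-1/2}$, this cost is $\lambda_nn^{-1/p}$. It vanishes for $p\leq q$ and diverges for $p>q$.

A weaker penalty does not control a growing network. Suppose that the widths tend to infinity and that $0\leq\lambda_n\leq n^{o(1)}$, which includes the unpenalized case. Lemma~\ref{attain} then applies for every $q$, and $D_q\to\infty$. So the supremum of $\Lambda_n-\lambda_n(R-R^*)$ tends to infinity in probability.

\section{Identification of the architecture of the MLP}

An information criterion requires a fit for each candidate architecture. Here one wide fit is enough. In hidden layer $\ell$ of $\hat\theta_n$, keep the units with $\|\hat w_j\|>\lambda_n^{-1/4}$. Link two of them if $(\hat b_i,\hat w_i)$ is within distance $\lambda_n^{-1/4}$ of $(\hat b_j,\hat w_j)$ or of its opposite. Let $\hat k_\ell$ be the number of connected components. Duplicated units have been observed in trained networks by Doimo et al.\ \cite{DGGL}, and Martinelli et al.\ \cite{MSGB} recover networks experimentally by a related clustering.

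\begin{theorem}
Under the assumptions of Theorem~\ref{tight},
\[
\mathbb P\bigl(\hat k_\ell=k^0_\ell\text{ for }\ell=1,\dots,L\bigr)\to1 .
\]
\end{theorem}

\begin{proof}
In an element of $\Theta^*$ the spare units have zero weights, and the copies of a true unit have the same vector $(b_j,w_j)$ up to sign. Since $\theta^0$ is reduced and $\mathcal M$ is finite, there is $c>0$ such that all copies have $\|w_j\|\geq c$, and copies of different units are at distance at least $c$ for both signs. Finally $\lambda_n^{-1/4}\to0$, and $\rho(\hat\theta_n)=o_P(\lambda_n^{-1/4})$ by Theorem~\ref{tight}.
\end{proof}

A given architecture can also be tested against all wider ones with a $\chi^2$ table.

\begin{corollary}
Assume case {\rm(c)} of Theorem~\ref{law}. Let $\tilde\theta_n$ maximize $l_n$ over a compact set of networks of widths $(k^0_\ell)$ whose interior contains $\theta^0$. Then
\[
2\bigl(l_n(\hat\theta_n)-l_n(\tilde\theta_n)\bigr)\ \xrightarrow{\ d\ }\ \chi^2(D_q-D_1).
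\]
For $q=2$ the number of degrees of freedom is $\sum_{\ell=2}^{L+1}k^0_\ell k^0_{\ell-2}$.
\end{corollary}

\begin{proof}
The small model is identifiable at $F^0$ up to permutations and sign changes (see the proof of Lemma~\ref{global}). Its Fisher information at $\theta^0$ is nonsingular by the injectivity shown in Section~\ref{index}. With $Z_n$ as in Section~\ref{end} and $\Pi$ denoting orthogonal projection, the classical expansion gives $\Lambda_n(\tilde\theta_n)=\|\Pi_{V_1}Z_n\|_2^2+o_P(1)$. Section~\ref{end} gives $\Lambda_n(\hat\theta_n)=\|\Pi_{V_q}Z_n\|_2^2+o_P(1)$, and $V_1\subset V_q$.
\end{proof}

\section{Properties of the sigmoidal transfer function}

Since the widths are unbounded, we must consider limits with countably many units in each hidden layer. Their biases are real, and each $w_j$ belongs to the Hilbert space $\mathbb H$ of square summable sequences. Such a network is called \emph{summable} if $\sum_j\|w_j\|<\infty$.

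We shall often use the bound
\begin{equation}\label{strip}
|\phi(a+s)-\phi(a)|\leq4|s|\qquad(a\in\R,\ s\in\C,\ |s|\leq1).
\end{equation}
By induction on the layers, it shows that each $z_j$ has a holomorphic extension with
\begin{equation}\label{tube}
|z_j(x+y)-z_j(x)|\leq C\|y\|\qquad(x\in\R^d,\ y\in\C^d,\ \|y\|\leq c).
\end{equation}
The constants depend only on $L$ and on a bound for $\sum_j\|w_j\|^2$. Given countably many nonzero analytic functions on $\R^d$, almost every line through the origin is such that none of them vanishes identically on it. We call such a line \emph{generic}. It lets us reduce questions of linear independence to $d=1$.

So let $d=1$ and $\Omega_0=\C$. Suppose that $(\bar h_i)_{\ell(i)=\ell-1}$ is a holomorphic $\mathbb H$-valued function on a connected open set $\Omega_{\ell-1}\supset\R$. On a compact subset, the units of layer $\ell$ satisfy $|\bar z_j|\leq C\|w_j\|$. By \eqref{strip}, all but finitely many of them have no pole there and satisfy $|\bar h_j|\leq4C\|w_j\|$. The poles of layer $\ell$ therefore form a closed discrete subset of $\Omega_{\ell-1}$. Removing it gives a connected open set $\Omega_\ell\supset\R$, on which the construction continues.

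\begin{lemma}\label{poles}
Consider a hidden layer $\ell$ of a summable network with $d=1$.
\begin{itemize}
\item[\rm(i)] Let $J$ be a nonempty set of its units whose functions $z_j$ are nonconstant and pairwise distinct up to sign. There are $j_0\in J$ and an infinite sequence of distinct points of $\Omega_{\ell-1}$ that are poles of $h_{j_0}$ and of no other $h_j$, $j\in J$. If $\ell\geq2$, the sequence converges to a point of $\Omega_{\ell-2}$.
\item[\rm(ii)] Let $a\in\mathbb H$. If $\sum_{\ell(j)=\ell}a_j\bar h_j$ has no pole in $\Omega_{\ell-1}$, then
\[
\sum_{j:\,z_j=z}a_j=\sum_{j:\,z_j=-z}a_j\quad\text{for every nonconstant function }z .
\]
\end{itemize}
For $\ell=1$, statement {\rm(ii)} only requires $\sum_j\|w_j\|^2<\infty$.
\end{lemma}

\begin{proof}
A single point as in (i) is enough to give (ii). Indeed, group the nonconstant $z_j$ into classes of functions equal up to sign. The classes are finite, since $\|w_j\|\to0$. Let $J$ contain one unit from each class whose signed sum of coefficients is nonzero. If $J\neq\emptyset$, the series has a pole at the point given by (i).

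We prove (i) by induction on $\ell$. We shall choose $j_0$, numbers $c_j$ with $|c_j|\leq\min(1,C\|w_j\|)$, and points $t_k$ with $z_{j_0}(t_k)=\ii\pi k/2$ for all large odd $k$. For $j\in J\setminus\{j_0\}$, let $B_j$ be the set of these $k$ for which $h_j$ has a pole at $t_k$. We shall check two facts.
\begin{itemize}
\item[(A)] Either $B_j$ has density zero, or $B_j\subset N_j\Z$ for an integer $N_j\geq2$ with $1/N_j\leq|c_j|$.
\item[(B)] For all but finitely many $j$, $|B_j\cap[1,T]|\leq C\|w_j\|T$ for all $T$.
\end{itemize}
Note first that (A) holds whenever $z_j=c_jz_{j_0}+b$ with $c_j$ and $b$ real. For if $k\in B_j$, then $b=0$ and $c_jk$ is an odd integer. As $z_j\neq\pm z_{j_0}$, we have $0<|c_j|<1$, and we take for $N_j$ the denominator of $c_j$.

\emph{The first layer.} Choose $j_0$ with the largest absolute slope. Every $z_j$ has the form just considered, so $B_j$ is empty or contained in $N_j\Z$. This gives (A) and (B). Moreover $t_1$ is a pole of $h_{j_0}$ only. That argument just needs the largest slope to exist, which proves the last assertion of the lemma.

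\emph{Higher layers.} Let $\ell\geq2$. By (ii) for layer $\ell-1$, every nonconstant $z_j$ has a pole in $\Omega_{\ell-2}$. Let $p$ be a pole of some $z_j$, $j\in J$, and let $r$ be the largest order at $p$ among these functions. It is finite, since only finitely many units of layer $\ell-1$ have a pole at $p$. Take a closed disc $\mathbb D\subset\Omega_{\ell-1}\cup\{p\}$ centered at $p$. The functions $f_j=(t-p)^r\bar z_j$ are holomorphic on $\mathbb D$, and $|f_j|\leq C\|w_j\|$ by the maximum principle. Choose $j_0$ maximizing $|f_j(p)|$ and put $c_j=f_j(p)/f_{j_0}(p)$.

There is a local coordinate $s$ at $p$ in which $z_{j_0}=(\ii\pi/2)s^{-r}$. Let $t_k$ be the point $s=k^{-1/r}$. For large real $y$, the value of $2z_j/(\ii\pi)$ at $s=y^{-1/r}$ is a convergent series
\[
\psi_j(y)=c_jy+\sum_{a\geq1}c_{ja}\,y^{1-a/r},
\]
and $k\in B_j$ means that $\psi_j(k)$ is an odd integer.

Suppose that $B_j$ has positive upper density. For some integer $g\geq1$, both $k$ and $k+g$ belong to $B_j$ for infinitely many $k$. The function $\psi_j(y+g)-\psi_j(y)$ is holomorphic in $y^{-1/r}$ near $0$, where its value is $c_jg$. It is an integer at infinitely many integers $y$. Hence $c_jg\in\Z$, and the function takes this value infinitely often, so it is constant. Then $\psi_j'$ is periodic and tends to $c_j$, so $\psi_j$ is affine. By analytic continuation $z_j=c_jz_{j_0}+b$ on $\Omega_{\ell-1}$. Here $c_j$ is rational, and $b$ is real because both functions are real on $\R$. This proves (A).

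For all but finitely many $j$ we have $|\bar z_j|<1$ on $\partial\mathbb D$. Let $\omega$ be a pole of $\phi$, so that $|\omega-b_j|\geq|\omega|>1$. By Rouch\'e's theorem, $f_j-(\omega-b_j)(t-p)^r$ has $r$ zeros in $\mathbb D$. So $z_j$ takes the value $\omega$ at no more than $r$ of the points $t_k$. If $z_j(t_k)=\omega$ and $k\leq T$, then $|\omega|\leq|\bar z_j(t_k)|\leq C\|w_j\|T$. For every $y>0$, $\phi$ has at most $2y$ poles of modulus at most $y$. This proves (B).

\emph{Conclusion.} The Heilbronn--Rohrbach inequality \cite{H} states that the integers divisible by none of $n_1,\dots,n_s$ have density at least $\prod_a(1-1/n_a)$. The number $\delta_0=\frac12\prod_j(1-1/N_j)$ is positive, because $\sum_j|c_j|<\infty$. By (A), the odd integers outside any finite union of sets $B_j$ have lower density at least $\delta_0$. By (B), we can choose this finite family so that the union of the remaining $B_j$ has upper density less than $\delta_0/2$. Thus infinitely many odd $k$ belong to no $B_j$.
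\end{proof}

We return to general $d$. Let $\mathcal R_\ell$ be the algebra of polynomials in the functions $h^0_u$ with $\ell(u)\leq\ell$. The next lemma plays the role of assumption H-4 of \cite{R10}.

\begin{lemma}\label{indep}
Let $1\leq\ell\leq L$. If
\[
B+\sum_{u\in U_\ell}\sum_{r=0}^2A_{ur}\,\phi^{(r)}(z^0_u)=0
\]
with $B,A_{ur}\in\mathcal R_{\ell-1}$, then all these coefficients are the zero function.
\end{lemma}

\begin{proof}
By induction on $\ell$, the functions $1$ and $h^0_u$, $u\in U_{\ell-1}$, are linearly independent. As $\theta^0$ is reduced, the $z^0_u$, $u\in U_\ell$, are nonconstant and distinct up to sign. Let $J$ be the set of $u$ having a nonzero coefficient, and suppose that $J\neq\emptyset$. Restrict to a generic line, and let $u_0$ be the unit given by Lemma~\ref{poles}(i). Let $r$ be maximal with $A_{u_0r}\neq0$.

This coefficient is a polynomial if $\ell=1$, and it is meromorphic on $\Omega_{\ell-2}$ otherwise. So it is nonzero at one of the poles given by the lemma. At that point all coefficients are holomorphic, and so are the $h^0_u$ for $u\in J\setminus\{u_0\}$. Since $\phi^{(r)}$ is a polynomial of degree $r+1$ in $\phi$, the left side has a pole there. This is a contradiction.
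\end{proof}

\begin{lemma}\label{global}
Assume H-1, and let probability measures $P_s$ converge weakly to $P$. Let $\theta_s$ be finite networks, with $\sum_j\|w_j\|$ bounded if $L\geq2$. If
\[
\limsup_sR(\theta_s)\leq R^*\quad\text{and}\quad\int(F_{\theta_s}-F^0)^2\,dP_s\to0,
\]
then $\rho(\theta_s)\to0$.
\end{lemma}

\begin{proof}
It suffices to prove this along a subsequence. The $F_{\theta_s}$ are uniformly Lipschitz, so they converge to $F^0$ at every point of the support of $P$, and the output biases are bounded. Complete each hidden layer with zero units and order it by decreasing $\|w_j\|$. Pass to a subsequence along which each weight converges and each bias converges in $[-\infty,\infty]$. A unit whose bias diverges has $\bar h_j\to0$ pointwise. Let $\theta_\infty$ be the limit network with these units removed.

Let $L\geq2$. The $j$-th unit of a layer has $|\bar h_j(x)|\leq C\|x\|/j$. By dominated convergence and induction on the layers, the vectors $(\bar h_j(x))_j$ converge in $\mathbb H$, while each $w_j$ converges weakly. Hence $F_{\theta_s}\to F_{\theta_\infty}$ pointwise, and $\theta_\infty$ is summable.

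For $L=1$ we only have $\|w_j\|^2\leq C/j$. We apply the same argument to $\bar h_j(x)-\phi'(b_j)w_j^Tx$, which is bounded by $C\|x\|^2/j$. Along a further subsequence, $F_{\theta_s}$ converges to the sum of $F_{\theta_\infty}$ and a linear function.

By H-1 and analyticity, $F_{\theta_\infty}-F^0$ is in both cases linear, so it has no pole on any line. Place $\theta_\infty$ and $\theta^0$ side by side to form one network, and restrict it to a generic line. Let $I_u$ be the set of units $i$ of $\theta_\infty$ in layer $\ell(u)$ with $z_i=\pm z^0_u$, and change signs so that $z_i=z^0_u$. For the inputs and the output put $I_u=\{u\}$. Apply Lemma~\ref{poles}(ii) to $F_{\theta_\infty}-F^0$, and then to $z_j-z^0_v$ for $j\in I_v$, descending through the layers. This gives
\[
\sum_{i\in I_u}w_{ji}=w^0_{vu}\qquad(j\in I_v);
\]
in the first layer the identity is immediate. Each hidden $u$ has a nonzero outgoing weight, so the finite numbers $m_u=|I_u|$ are all positive. The Cauchy--Schwarz inequality and Fatou's lemma yield
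\[
R^*\leq R[m]\leq R(\theta_\infty)\leq\liminf_sR(\theta_s)\leq\limsup_sR(\theta_s)\leq R^* .
\]
So $m\in\mathcal M$, each weight between copies equals $w^0_{vu}/m_u$, and all other weights of $\theta_\infty$ vanish. Since $R(\theta_s)\to R(\theta_\infty)$, the weights converge in Euclidean norm. The biases of the copies converge as well.
\end{proof}

\section{Conclusion}

Under H-1, H-2 and H-3, weight decay keeps the overfitting of a tanh MLP bounded in probability, whatever its width. In the cases of Theorem~\ref{law}, the limit depends on the true network, on the input law and on the penalty, and not on the number of redundant units once this number is large enough. When no true unit is duplicated, the limit is a $\chi^2$ law.

Some questions remain open. For deep networks with duplicated units and $q\geq3$, and at the boundaries $\lambda_n\asymp n^{1/q}$, we prove tightness but do not identify a limit. We do not treat a fitted depth larger than the true one, and we do not show that an algorithm finds the global maximizer. For $L\geq2$, we do not know whether the bound on $\sum_j\|w_j\|$ can be replaced by a bound on $\sum_j\|w_j\|^2$. Our method cannot do this. M\"obius inversion of the partial fraction expansion of $\tanh$ gives
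\[
\sum_{k\geq1\text{ odd}}\frac{\mu(k)}{k}\tanh\Bigl(\frac{\pi}{2k}\tanh x\Bigr)=\frac2\pi\tanh(2x).
\]
So Lemma~\ref{poles}(ii) fails for a square summable second layer when the first layer contains $\tanh x$ and $\tanh 2x$.

\section{Appendix: Proof of the theorems}

Constants never depend on the widths. For a function of $x$, the notation $O(a)$ means a bound $Ca(1+\|x\|)^C$, and $o(a)$ is understood in the same way. Let $\|\cdot\|_n$ be the $L^2$ norm of the empirical law of the inputs. By H-1, a function that is $O(a)$ has $\|\cdot\|_2\leq C'a$, and also $\|\cdot\|_n\leq C'a$ on an event of probability tending to $1$. On a fixed finite-dimensional subspace of $\mathcal R_L$, we have $g=O(\|g\|_2)$, and $\|g\|_n/\|g\|_2\to1$ uniformly and almost surely. We write $\Delta=F_\theta-F^0$.

\subsection{Reparameterization}

Let $\rho=\rho(\theta)\leq1$, and write $\theta=\theta^*+\delta$ with $\theta^*$ a nearest point of $\Theta^*$. Then $\|\delta\|=\rho$, and $\delta$ vanishes on the spare biases. We change signs so that the copies of $u$ in $\theta^*$ compute $z^0_u$, and we let $I_u$ be the set of these copies. For $j\in I_v$ put $\zeta_j=z_j-z^0_v$. Define the averages
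\[
\zeta_v=\frac1{m_v}\sum_{j\in I_v}\zeta_j,\qquad \delta_{vi}=\frac1{m_v}\sum_{j\in I_v}\delta_{ji},\qquad \delta_{vu}=\sum_{i\in I_u}\delta_{vi},
\]
where $\delta_{ji}=w_{ji}-w^*_{ji}$. Thus $\Delta=\zeta_o$, and
\begin{equation}\label{penalty}
R(\theta)-R^*=\sum_{j,i}\kappa_{\ell(j)}\delta_{ji}^2+2\sum_{v,u}\kappa_{\ell(v)}\frac{m_v}{m_u}w^0_{vu}\,\delta_{vu}.
\end{equation}
A superscript $[Q]$ denotes the Taylor polynomial of degree $Q$ in $\delta$.

\begin{lemma}\label{taylor}
For $j\in I_v$, the function $\zeta_j^{[Q]}$ belongs to a finite-dimensional subspace of $\mathcal R_{\ell(v)-1}$ that depends only on $Q$ and $\theta^0$. Moreover
\[
\zeta_j^{[Q]}=O(\rho),\qquad \zeta_j-\zeta_j^{[Q]}=O(\rho^{Q+1}).
\]
\end{lemma}

\begin{proof}
Consider the network $\theta^*+\tau\delta$. At $\tau=0$, each derivative of $\phi$ evaluated at a unit is a polynomial in some $h^0_u$, or a constant if the unit is spare. So the coefficient of $\tau^p$ in $z_j$ is a polynomial in the true outputs of the lower layers, of degree bounded in terms of $p$ and $L$. This gives the first assertion.

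Put $y=\rho(1+\|x\|)$. Let $z^\ell_\tau$ and $\bar h^\ell_\tau$ be the vectors of the $z_j(x)$ and $\bar h_j(x)$ in layer $\ell$. In matrix notation,
\[
z^\ell_\tau-z^\ell_0=\tau\delta_b+\tau\delta_w\bar h^{\ell-1}_0+(w^*+\tau\delta_w)(\bar h^{\ell-1}_\tau-\bar h^{\ell-1}_0).
\]
By \eqref{strip} and induction, $z^\ell_\tau$ is holomorphic for complex $|\tau|\leq c/y$, with $\|z^\ell_\tau-z^\ell_0\|\leq C|\tau|y\leq1$. By Cauchy's inequality, the coefficient of $\tau^p$ is at most $(Cy)^p$. This gives the remainder bound when $Cy\leq1/2$. When $Cy>1/2$, we bound each term separately, using $|\zeta_j|\leq Cy$, which holds for all $x$ because $\phi$ is Lipschitz on $\R$.
\end{proof}

For $v$ in a layer $\ell\geq2$, expanding $\phi(z^0_u+\zeta_i)$ gives
\begin{equation}\label{second}
\begin{split}
\zeta_v^{[2]}=B_v+\sum_{u\in U_{\ell-1}}\Bigl\{\delta_{vu}\,\phi(z^0_u)
&+\Bigl(w^0_{vu}\zeta_u^{[2]}+\sum_{i\in I_u}\delta_{vi}\zeta_i^{[1]}\Bigr)\phi'(z^0_u)\\
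&+\frac{w^0_{vu}}{2m_u}\sum_{i\in I_u}\bigl(\zeta_i^{[1]}\bigr)^2\phi''(z^0_u)\Bigr\}.
\end{split}
\end{equation}
The term $B_v$ collects the constants and the contribution of the spare units. To second order, a spare unit $i$ contributes $\delta_{vi}\phi'(b_i)\sum_k\delta_{ik}\bar h^*_k$, where $h^*_k$ is computed by $\theta^*$. Hence $B_v\in\mathcal L_{\ell-2}$.

\subsection{Quadratic growth of the penalty}

\begin{lemma}\label{growth}
There are $\rho_0,c,C>0$ such that every finite network with $\rho(\theta)\leq\rho_0$ satisfies
\[
R(\theta)-R^*\geq c\rho^2-C\|\Delta\|_2 .
\]
Moreover $\zeta_v^{[1]}=O(\rho^2+\|\Delta\|_2)$ for every true unit $v$ with $\ell(v)\geq1$.
\end{lemma}

\begin{proof}
Put $\eta_\ell=\max_{v\in U_\ell}\|\zeta_v^{[2]}\|_2$, with $\max\emptyset=0$, and $\eta=\max_\ell\eta_\ell$. The coefficients in \eqref{second} lie in a fixed finite-dimensional subspace of $\mathcal R_{\ell-2}$. By Lemma~\ref{indep}, the linear map from the coefficients to the sum is injective. So each coefficient has norm at most $C\eta_\ell$. For each hidden $u$ some $w^0_{vu}$ is nonzero, and the squares in the last term cannot cancel. For $v\in U_\ell$, $u\in U_{\ell-1}$ and $i\in I_u$ we obtain, in this order,
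\begin{equation}\label{descent}
|\delta_{vu}|\leq C\eta_\ell,\qquad \|\zeta_i^{[1]}\|_2^2\leq C\eta_\ell,\qquad \eta_{\ell-1}\leq C\bigl(\eta_\ell+\rho\sqrt{\eta_\ell}\bigr).
\end{equation}
The first bound also holds for $\ell=1$, where $\zeta_v$ is affine with slopes $\delta_{vu}$.

The bias of a copy $j$ has moved by $\zeta_j^{[1]}(0)=\zeta_j^{[2]}(0)$. So the sum of the squared bias changes is at most $C\eta$. For hidden units this follows from \eqref{descent}, and the output bias has moved by at most $\min(1,C\eta)$. Now \eqref{penalty} gives
\[
R(\theta)-R^*\geq\rho^2\min_\ell\kappa_\ell-C\eta .
\]
Since $\rho\sqrt{\eta_\ell}\leq\epsilon\rho^2+\eta_\ell/\epsilon$, descending induction in \eqref{descent} shows that for every $\epsilon>0$,
\[
\eta\leq\epsilon\rho^2+C_\epsilon\eta_{L+1}\leq\epsilon\rho^2+C_\epsilon\bigl(\|\Delta\|_2+C\rho^3\bigr).
\]
We choose $\epsilon$ small, and then $\rho_0$ small. The last assertion follows from $\zeta_v^{[1]}=\zeta_v^{[2]}+O(\rho^2)$.
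\end{proof}

\subsection{Tightness}

In this subsection we also regard $\Delta$ as the vector $(\Delta(X_t))_t\in\R^n$, so that $\Lambda_n=2\langle\varepsilon,\Delta\rangle-\|\Delta\|^2$. For a subspace $E\subset\R^n$ we have $\langle\varepsilon,\Delta\rangle\leq\|\Pi_E\varepsilon\|\,\|\Delta\|+\|\varepsilon\|\dist(\Delta,E)$. Hence
\begin{equation}\label{projection}
\Gamma_n(\theta):=\Lambda_n(\theta)+\frac n2\|\Delta\|_n^2\leq2\|\Pi_E\varepsilon\|^2+2\|\varepsilon\|\dist(\Delta,E).
\end{equation}

\begin{lemma}\label{crude}
Assume H-1 and H-2, and let $\epsilon>0$. With probability tending to $1$, every $\theta\in\Theta_n$ with $R(\theta)\leq n$ satisfies $\Gamma_n(\theta)\leq n^\epsilon(1+R(\theta))$.
\end{lemma}

\begin{proof}
Let $\gamma>0$ be small. With probability tending to $1$, all the inputs lie in the ball $\|x\|\leq n^\gamma$ and $\|\varepsilon\|^2\leq2n$. An approximation of $\Delta$ within $Cn^{-2}$ on this ball makes the last term of \eqref{projection} negligible.

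Suppose that $M<\infty$. Cover the ball by $Cn^{d\gamma}$ cubes with a small fixed side. By \eqref{tube}, on each cube $\Delta$ is within $n^{-2}$ of a polynomial of degree $C\log n$. So one space $E$ of dimension at most $Cn^{d\gamma}(\log n)^d$ serves for all $\theta$. Given the inputs, $\|\Pi_E\varepsilon\|^2$ is a $\chi^2$ variable, and the claim follows if $d\gamma<\epsilon$.

Suppose that $L=1$ and $M=\infty$. Let $R(\theta)\leq N$, where $1\leq N\leq n$ is an integer. Replace each hidden unit with $\|w_j\|\leq n^{-2\gamma}$ by its Taylor polynomial of degree $Q$ in $x$. The total error is at most
\[
C\sum_j|w_{oj}|\,|w_j^Tx|\,n^{-\gamma Q}\leq Cn^{1+\gamma-\gamma Q},
\]
which is below $n^{-2}$ for a large fixed $Q$. There are at most $CNn^{4\gamma}$ other units, and their weights are at most $C\sqrt n$. Those with $|b_j|>n$ are constant on the ball up to $Ce^{-n}$. For the rest, round $(b_j,w_j)$ to a grid of mesh $n^{-6}$.

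Thus $\Delta$ is within $Cn^{-2}$ of one of at most $\exp(CNn^{4\gamma}\log n)$ fixed linear spaces, each of dimension at most $CNn^{4\gamma}$. We use $\mathbb P(\chi^2(D)>2D+3y)\leq e^{-y}$ and a union bound over these spaces and over $N$. With probability tending to $1$, they all satisfy $\|\Pi_E\varepsilon\|^2\leq C'Nn^{4\gamma}\log n$. The claim follows if $4\gamma<\epsilon$.
\end{proof}

\paragraph{Proof of Theorem~\ref{tight}.}
All quantities are evaluated at $\hat\theta_n$. Comparison with an element of $\Theta^*$ gives
\begin{equation}\label{basic}
\lambda_n(R-R^*)\leq\Lambda_n+o_P(1).
\end{equation}
Since $\Lambda_n\leq\|\varepsilon\|^2$, we have $R\leq n$ with probability tending to $1$. Lemma~\ref{crude} then gives
\[
\frac n2\|\Delta\|_n^2+\lambda_n(R-R^*)\leq n^{\alpha/2}(1+R)+o_P(1).
\]
By H-3, $R\leq R^*+o_P(1)$ and $\|\Delta\|_n=o_P(1)$. The empirical laws converge weakly to $P$ almost surely. Applying Lemma~\ref{global} along almost surely convergent subsequences, we get $\rho=o_P(1)$.

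Lemma~\ref{taylor} with $Q=2$ shows that $\|\Delta\|_2\leq2\|\Delta\|_n+C\rho^3$ with probability tending to $1$. So Lemma~\ref{growth} also holds with $\|\Delta\|_n$, after a change of constants. As $C\lambda_n\|\Delta\|_n\leq\frac n4\|\Delta\|_n^2+C^2A^2$, inequality \eqref{basic} yields
\begin{equation}\label{boot}
\frac n4\|\Delta\|_n^2+c\lambda_n\rho^2\leq\Gamma_n+O_P(1).
\end{equation}
By Lemma~\ref{crude} the right side is at most $O_P(n^{\alpha/2})$, so $\rho=O_P(n^{-\alpha/4})$.

Fix $Q$ with $(Q+1)\alpha/4>2$. By Lemma~\ref{taylor},
\begin{equation}\label{finite}
\Delta=\zeta_o^{[Q]}+O(\rho^{Q+1}),\qquad \rho^{Q+1}=o_P(n^{-2}),
\end{equation}
and $\zeta_o^{[Q]}$ lies in a fixed finite-dimensional space $E_Q$. With this space, \eqref{projection} bounds $\Gamma_n$ above by $O_P(1)$. Then \eqref{boot} gives $n\|\Delta\|_n^2+\lambda_n\rho^2=O_P(1)$, and \eqref{finite} lets us replace $\|\cdot\|_n$ by $\|\cdot\|_2$. Finally $\Lambda_n\leq\Gamma_n$, while \eqref{basic} and Lemma~\ref{growth} give $\Lambda_n\geq-C\lambda_n\|\Delta\|_2-o_P(1)$. So $\Lambda_n=O_P(1)$. \hfill$\blacksquare$

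\subsection{Asymptotic index set}\label{index}

Given functions $g_v$, consider the recursion
\begin{equation}\label{recursion}
\dot z_v=g_v+\sum_{u\in U_{\ell(v)-1}}w^0_{vu}\,\phi'(z^0_u)\,\dot z_u,
\end{equation}
where the sum is omitted in the first layer. Its solution satisfies $\dot z_o=\sum_vG_vg_v$.

The map $(g_v)\mapsto\dot z_o$ is injective on $\prod_v\mathcal A_{\ell(v),q}$. Indeed $\dot z_u\in\mathcal R_{\ell(u)-1}$. If $\dot z_v=0$ for all $v$ in a layer $\ell\geq2$, Lemma~\ref{indep} gives $g_v=0$ and $w^0_{vu}\dot z_u=0$. So $\dot z_u=0$ in layer $\ell-1$, and we descend to the first layer, where $\dot z_v=g_v$. This proves the formula for $D_q$.

For each hidden $u$, fix an orthonormal basis $(e_{is})_{i\in I_u}$, $1\leq s<m_u$, of the vectors of $\R^{I_u}$ with zero sum. The families $(\xi_i)_{i\in I_u}$ in $\mathcal L_{\ell(u)-1}$ with zero sum are exactly those of the form
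\begin{equation}\label{split}
\xi_i=\sqrt{2m_u}\sum_se_{is}\nu_{us},\qquad \nu_{us}\in\mathcal L_{\ell(u)-1},
\end{equation}
and they satisfy $(2m_u)^{-1}\sum_i\xi_i^2=\sum_s\nu_{us}^2$.

\begin{lemma}\label{upper}
Assume {\rm(a)}, {\rm(b)} or {\rm(c)}. Let $\theta_n$ be finite networks with $\rho^{q+1}=o(n^{-1/2})$ and $\|\Delta\|_2=O(n^{-1/2})$. Then the distance in $L^2(P)$ from $\sqrt n\,\Delta$ to $\mathcal C_q$ tends to $0$.
\end{lemma}

\begin{proof}
\emph{Case} (a). For $i\in I_u$ put $\xi_i=\zeta_i^{[1]}-\zeta_u^{[1]}$. The copies of $u$ have the same incoming weights in $\theta^*$, so the first order perturbation transmitted by the lower layers is the same for all of them. Hence the $\xi_i$ belong to $\mathcal L_{\ell(u)-1}$, and they have the form \eqref{split}.

By Lemma~\ref{growth}, replacing $\zeta_i^{[1]}$ by $\xi_i$ in \eqref{second} causes an error $O(\rho^3+\rho n^{-1/2})=o(n^{-1/2})$. Up to this error, the $\zeta_v^{[2]}$ satisfy \eqref{recursion} with $g_v$ of the form \eqref{cone}, where
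\[
A_v=B_v+\sum_u\delta_{vu}h^0_u\in\mathcal A_{\ell(v),2},\qquad \gamma_{vus}=\sqrt{2m_u}\sum_{i\in I_u}\delta_{vi}e_{is}.
\]
In the first layer we take $g_v=\zeta_v$. Since $\Delta=\zeta_o^{[2]}+o(n^{-1/2})$, the claim follows.

\emph{Case} (b). The $\zeta_i$ are affine. Expanding the spare units in $x$ gives a polynomial $p$ of degree at most $q-1$ such that
\[
\begin{split}
\Delta=p+\sum_u\Bigl\{\delta_{ou}\phi(z^0_u)+\phi'(z^0_u)\sum_{i\in I_u}w_{oi}\zeta_i+\frac12\phi''(z^0_u)\sum_{i\in I_u}w_{oi}\zeta_i^2\Bigr\}\\
+\,O\Bigl(\rho\sum_u\sum_{i\in I_u}\|\zeta_i\|_2^2+\rho^{q+1}\Bigr),
\end{split}
\]
where $u$ runs over $U_1$. For $i\in I_u$ the weights $w_{oi}=w^0_{ou}/m_u+O(\rho)$ have a common sign and stay away from zero. By Lemma~\ref{indep}, $\sum_i\|\zeta_i\|_2^2$ and $\|\sum_iw_{oi}\zeta_i\|_2$ are therefore $O(n^{-1/2})$. So the remainder is $o(n^{-1/2})$ and $\zeta_u=o(n^{-1/4})$. With $\xi_i=\zeta_i-\zeta_u$ we get
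\[
\sum_{i\in I_u}w_{oi}\zeta_i^2=\frac{w^0_{ou}}{m_u}\sum_{i\in I_u}\xi_i^2+o(n^{-1/2}).
\]
The other terms belong to $V_q$, and \eqref{split} gives the claim.

\emph{Case} (c). We identify each true unit with its only copy. For $v\in U_\ell$, let $\Psi_v=\sum_{j\text{ spare}}w_{vj}\bar h_j$. It is a function of the centered outputs $y_u=\bar h_u$ of the inputs and copies in layers at most $\ell-2$. Treat the $y_u$ as independent variables, and multiply by $\tau$ all the weights that enter or leave a spare unit.

Let $j$ be a spare unit of layer $k$. We claim that every monomial in the coefficient of $\tau^p$ in $\bar h_j$ has a degree $r\geq1$ and a lowest layer $a\leq k-1$ with
\[
r+k-1-a\leq p .
\]
We argue by induction on $k$. The claim holds for $\bar z_j$, because a direct input has $r=p=1$ and $a=k-1$, while an input from a spare unit raises both $k$ and $p$ by one. It is stable under products, because $k-1-a\geq0$ for each factor. So it holds for $\bar h_j=\phi(b_j+\bar z_j)-\phi(b_j)$.

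The outgoing weight adds one more power of $\tau$. Hence the terms of order at most $q$ in $\Psi_v$ involve only the monomials \eqref{monomials}. By \eqref{strip}, $\Psi_v$ is holomorphic and bounded for $|\tau|\rho(1+\|y\|)\leq c$. As in Lemma~\ref{taylor}, these terms have coefficients $O(\rho)$, and the remainder is $O(\rho^{q+1})$. Deleting factors from a product \eqref{monomials} gives another such product or $1$, so we may return to uncentered outputs. We obtain
\[
\zeta_v=\sum_uw^0_{vu}(h_u-h^0_u)+p_v(h)+O(\rho^{q+1}),
\]
where $p_v$ is a combination, with coefficients $O(\rho)$, of the monomials that define $\mathcal A_{\ell,q}$.

Put $g_v=p_v(h^0)\in\mathcal A_{\ell,q}$ and $\omega=\max_v\|g_v\|_2+\rho^{q+1}$. By induction on the layers, $\zeta_v=O(\omega)$ and $p_v(h)=g_v+O(\rho\omega)$. Also $\zeta_u^2=O(\rho\omega)$. So the $\zeta_v$ satisfy \eqref{recursion} up to $O(\rho\omega+\rho^{q+1})$, and
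\[
\Delta=\sum_vG_vg_v+O(\rho\omega+\rho^{q+1}).
\]
Injectivity gives $\omega\leq C(\|\Delta\|_2+\rho\omega+\rho^{q+1})$. Thus $\omega=O(n^{-1/2})$, and the remainder is $o(n^{-1/2})$.
\end{proof}

The converse needs none of the conditions (a), (b), (c).

\begin{lemma}\label{attain}
Assume H-1 and H-2, and let $q\geq2$. There is $K$ with the following property. For every $g=\sum_vG_vg_v$ given by \eqref{cone}, there are networks $\theta_n$ of widths at most $K$ such that $\sum_j\|w_j\|\leq M$ for large $n$,
\[
\|\sqrt n\,(F_{\theta_n}-F^0)-g\|_2\to0,\qquad R(\theta_n)-R^*=O(n^{-1/q}).
\]
\end{lemma}

\begin{proof}
The biases are free and unpenalized, so we may use the uncentered parameterization. Start from the element of $\Theta^*$ with multiplicities $m$. Let $\tilde h_u$ be the average output of the copies of $u$ in the network being built, and define $\xi_i$ by \eqref{split}. We make three changes.
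\begin{enumerate}
\item For $i\in I_u$, add $n^{-1/4}\xi_i$ to $z_i$, with $\tilde h$ in place of $h^0$.
\item Add $n^{-1/4}(2m_u)^{-1/2}\sum_se_{is}\gamma_{vus}$ to the weight from $i\in I_u$ to each copy of $v$.
\item Add $n^{-1/2}A_v+o(n^{-1/2})$ to each copy of $v$, with $\tilde h$ in place of $h^0$.
\end{enumerate}
The first change, and the part of the third that lies in $\mathcal L_{\ell(v)-1}$, only modify biases and existing weights.

To produce a product \eqref{monomials}, put $a=\min_s\ell(u_s)$ and $p=r+\ell-1-a\leq q$. Fix a real $b$ at which no derivative of $\phi$ vanishes. For each $\sigma\in\{-1,1\}^r$, use a chain of spare units, one in each layer $k=a+1,\dots,\ell-1$, with outputs $\phi(b)+c_k^\sigma$, where
\[
c^\sigma_a=0,\qquad c^\sigma_k=\phi\Bigl(b+\tau c^\sigma_{k-1}+\tau\sum_{s:\,\ell(u_s)=k-1}\sigma_s\tilde h_{u_s}\Bigr)-\phi(b).
\]
Add $\pm\tau\sum_\sigma\sigma_1\cdots\sigma_r\,c^\sigma_{\ell-1}$ to each copy of $v$.

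In the expansion in $\tau$, the sum over $\sigma$ keeps only the terms that are odd in every $\sigma_s$. Such a term uses each of the $r$ inputs and each link of the chain at least once. The first one uses each exactly once, and its coefficient is $2^r$ times a product of derivatives of $\phi$ at $b$. So we have added
\[
\pm c\,\tau^p\,\tilde h_{u_1}\cdots\tilde h_{u_r}+O(\tau^{p+1}),\qquad c\neq0 .
\]
A suitable $\tau=O(n^{-1/(2p)})$ gives the required coefficient, at a cost $O(n^{-1/p})$ in $R$. The number of spare units is bounded independently of $g$ and $n$.

The first two changes do not contribute to the sums $\delta_{vu}$, because $\sum_ie_{is}=0$. The third contributes $O(n^{-1/2})$. So \eqref{penalty} gives the bound on $R$. Finitely many weights have changed, each by $o(1)$, so H-2 gives the bound by $M$.

Finally, induction on the layers gives $\zeta_i=n^{-1/4}\xi_i+O(n^{-1/2})$ for $i\in I_u$, and hence
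\[
\tilde h_u-h^0_u=\phi'(z^0_u)\zeta_u+n^{-1/2}\phi''(z^0_u)\sum_s\nu_{us}^2+O(n^{-3/4}).
\]
The second change adds $n^{-1/2}\sum_{u,s}\gamma_{vus}\nu_{us}\phi'(z^0_u)+O(n^{-3/4})$ to $\zeta_v$, and the first adds nothing to this average. So the $\sqrt n\,\zeta_v$ satisfy \eqref{recursion} up to $o(1)$.
\end{proof}

\subsection{The limit of the LR statistic}\label{end}

We prove Theorem~\ref{law}, with $K$ given by Lemma~\ref{attain}. Its hypotheses imply H-3, so Theorem~\ref{tight} and \eqref{finite} apply. Let $E\subset\mathcal R_L$ be a finite-dimensional space containing $E_Q$ and $\mathcal C_q$, with the inner product of $L^2(P)$. Define $Z_n\in E$ by
\[
\langle Z_n,g\rangle=n^{-1/2}\sum_t\varepsilon_tg(X_t),\qquad g\in E .
\]
By the central limit theorem, $Z_n$ converges in law to a standard Gaussian vector $Z$ of $E$. Put $H_n(g)=2\langle Z_n,g\rangle-\|g\|_2^2$, and let $\hat g_n=\sqrt n\,\zeta_o^{[Q]}$, evaluated at $\hat\theta_n$. Then $\|\hat g_n\|_2=O_P(1)$, and \eqref{finite} gives
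\[
\Lambda_n(\hat\theta_n)=H_n(\hat g_n)+o_P(1).
\]
By Theorem~\ref{tight}, $\rho^{q+1}=O_P(\lambda_n^{-(q+1)/2})=o_P(n^{-1/2})$. So Lemma~\ref{upper} gives $\dist(\hat g_n,\mathcal C_q)=o_P(1)$, and $\Lambda_n(\hat\theta_n)\leq\sup_{\mathcal C_q}H_n+o_P(1)$.

Conversely, take $g$ and $\theta_n$ as in Lemma~\ref{attain}. The inequalities of Chebyshev and Markov give $\Lambda_n(\theta_n)=H_n(g)+o_P(1)$. We have $\lambda_n(R(\theta_n)-R^*)\to0$. Since $\lambda_n=o(\sqrt n)$, Lemma~\ref{growth} gives $\lambda_n(R(\hat\theta_n)-R^*)\geq-o_P(1)$. The definition of $\hat\theta_n$ now yields $\Lambda_n(\hat\theta_n)\geq H_n(g)-o_P(1)$.

These functions $g$ are dense in $\mathcal C_q$, and the maximizers of $H_n$ on $\mathcal C_q$ have norm at most $\|Z_n\|_2=O_P(1)$. Using finite nets of bounded subsets of $\mathcal C_q$, we conclude that
\[
\Lambda_n(\hat\theta_n)=\sup_{g\in\mathcal C_q}H_n(g)+o_P(1)=\sup_{S\in\mathbb F_q}\bigl(\max(\langle Z_n,S\rangle,0)\bigr)^2+o_P(1).
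\]
The limit law follows, with $W_S=\langle Z,S\rangle$.

Let $tS$, with $t\geq0$ and $S\in\mathbb F_q$, be a point of $\mathcal C_q$ nearest to $\hat g_n$. It maximizes $H_n$ on its own ray up to $o_P(1)$, so $t=\max(\langle Z_n,S\rangle,0)+o_P(1)$. Hence $\|\hat g_n\|_2^2=\Lambda_n(\hat\theta_n)+o_P(1)$, which is the statement on the squared error.

In case (c), $\mathcal C_q=V_q$, and $H_n(g)=\|\Pi_{V_q}Z_n\|_2^2-\|g-\Pi_{V_q}Z_n\|_2^2$ on this space. Therefore
\[
\Lambda_n(\hat\theta_n)=\|\Pi_{V_q}Z_n\|_2^2+o_P(1),\qquad \hat g_n=\Pi_{V_q}Z_n+o_P(1).
\]
The first relation gives the $\chi^2(D_q)$ law. The second, together with \eqref{finite}, gives the asymptotic normality at each $x$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\small
\bibitem{AS} Akiyama, S. \& Suzuki, T. (2021) On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. {\it Proceedings of ICML}.

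\bibitem{B} Bartlett, P. L. (1998) The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. {\it IEEE Transactions on Information Theory} {\bf 44}: 525--536.

\bibitem{CCK} Chen, H., Chen, J. \& Kalbfleisch, J. D. (2001) A modified likelihood ratio test for homogeneity in finite mixture models. {\it Journal of the Royal Statistical Society B} {\bf 63}: 19--29.

\bibitem{DG} Dacunha-Castelle, D. \& Gassiat, E. (1999) Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. {\it The Annals of Statistics} {\bf 27}: 1178--1209.

\bibitem{DH} Dinh, V. \& Ho, L. S. T. (2020) Consistent feature selection for analytic deep neural networks. {\it Advances in Neural Information Processing Systems} {\bf 33}.

\bibitem{DGGL} Doimo, D., Glielmo, A., Goldt, S. \& Laio, A. (2021) Redundant representations help generalization in wide neural networks. arXiv:2106.03485.

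\bibitem{Fe} Fefferman, C. (1994) Reconstructing a neural net from its output. {\it Revista Matem\'atica Iberoamericana} {\bf 10}: 507--555.

\bibitem{F96} Fukumizu, K. (1996) A regularity condition of the information matrix of a multilayer perceptron network. {\it Neural Networks} {\bf 9}: 871--879.

\bibitem{F03} Fukumizu, K. (2003) Likelihood ratio of unidentifiable models and multilayer neural networks. {\it The Annals of Statistics} {\bf 31}: 833--851.

\bibitem{GRS} Golowich, N., Rakhlin, A. \& Shamir, O. (2018) Size-independent sample complexity of neural networks. {\it Proceedings of COLT}.

\bibitem{GT} Grohs, P. \& Tr\"odler, M. (2026) Full rank and stable sampling of tanh networks. arXiv:2611.25867.

\bibitem{H} Heilbronn, H. (1937) On an inequality in the elementary theory of numbers. {\it Proceedings of the Cambridge Philosophical Society} {\bf 33}: 207--209.

\bibitem{KF} Knight, K. \& Fu, W. (2000) Asymptotics for lasso-type estimators. {\it The Annals of Statistics} {\bf 28}: 1356--1378.

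\bibitem{LS} Liu, X. \& Shao, Y. (2003) Asymptotics for likelihood ratio tests under loss of identifiability. {\it The Annals of Statistics} {\bf 31}: 807--832.

\bibitem{MSGB} Martinelli, F., \c{S}im\c{s}ek, B., Gerstner, W. \& Brea, J. (2024) Expand-and-Cluster: parameter recovery of neural networks. {\it Proceedings of ICML}.

\bibitem{P} Pinkus, A. (1999) Approximation theory of the MLP model in neural networks. {\it Acta Numerica} {\bf 8}: 143--195.

\bibitem{R10} Rynkiewicz, J. (2010) Asymptotic law of likelihood ratio for multilayer perceptron models. arXiv:1011.6039.

\bibitem{R13} Rynkiewicz, J. (2013) Asymptotics for regression models under loss of identifiability. arXiv:1309.3912.

\bibitem{T} Tuvaandorj, P. (2026) Bootstrap likelihood ratio tests: quotient geometry and conditional inference. arXiv:2611.37598.

\bibitem{VB} Vla\v{c}i\'c, V. \& B\"olcskei, H. (2020) Affine symmetries and neural network identifiability. arXiv:2006.11727.

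\bibitem{W} Watanabe, S. (2009) {\it Algebraic Geometry and Statistical Learning Theory.} Cambridge: Cambridge University Press.
\end{thebibliography}

\end{document}
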